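# Robust Measures of Information from Kernel Matrices: Impossibility and Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix-based entropies measure information directly from a kernel matrix, but they can mistake high-dimensional noise for signal. We determine when this defect can be removed. Call a function of kernel matrices an *information measure* if it is continuous, equals Shannon's entropy on discrete labels, and has nonnegative conditional mutual information under Hadamard products. It need not be a function of the eigenvalues.

We prove that every information measure defined on all kernel matrices reports, for every pair of kernels, at least as much mutual information as the matrix-based entropy of order one. It coincides with that entropy exactly when kernels of rank two carry at most one bit. Consequently, no such measure is robust: pure noise always appears to carry a fixed fraction of the information in any label.

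On infinitely divisible kernels, robust measures do exist. There a measure is robust if and only if it lies within constant factors of the mutual information of an additive Gaussian channel. The constants do not depend on the sample size or the dimension.

## 1 Introduction

The matrix-based Rényi's entropy of Sanchez Giraldo, Rao and Principe (2015) replaces density estimation by a computation on a kernel matrix. Variables are joined by taking Hadamard products, and conditional entropy and mutual information are obtained by the usual subtractions. This calculus is used in feature selection and in information bottleneck training (Yu et al. 2020; Dong et al. 2023).

Dong, Gong, Yu, Chen and Li (2023) sought a measure of this kind that keeps the laws of information, resists noise, and is fast to compute. Their low-rank entropy keeps the $k$ largest eigenvalues and averages the others. It can, however, give negative mutual information, as Section 2 shows. Their question therefore remains: does any function of kernel matrices meet these requirements, and if so, which one?

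We answer this question for arbitrary functions of the matrix, taking the laws of information to be Shannon's basic inequalities. The answer depends on whether the kernels are required to be infinitely divisible. Our contributions are the following.

- We prove that the matrix-based mutual information of order one is the smallest mutual information that any information measure on all kernels can report (Theorem 1).
- We characterize the matrix-based entropy of order one without assuming orthogonal invariance. It is the only information measure that assigns at most one bit to kernels of rank two (Theorem 2).
- We deduce that no information measure on all kernels is robust to high-dimensional noise (Corollary 1).
- We prove that on infinitely divisible kernels a robust measure is unique up to constant factors (Theorem 3). Its representative is the Gaussian channel information, which can be estimated in time nearly linear in the sample size.

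## 2 Related Work

### Matrix-based Rényi's Entropy

Logarithms are natural. A *sample* is a finite set $\Omega$ with positive weights $p_\omega$ summing to one. A *kernel* on $\Omega$ is a real positive semidefinite (PSD) matrix $A$ with unit diagonal. Thus $A_{\omega\omega'}=\langle\phi_\omega,\phi_{\omega'}\rangle$ for some unit feature vectors. Put $\rho_A=\sum_\omega p_\omega\phi_\omega\phi_\omega^\top$. For $n$ equal weights, $\rho_A$ has the same nonzero eigenvalues as $A/n$. The matrix-based entropies are

$$S_\alpha(A)=\frac{\log\operatorname{tr}\rho_A^\alpha}{1-\alpha},\qquad S(A)=\lim_{\alpha\to1}S_\alpha(A)=-\operatorname{tr}\rho_A\log\rho_A .$$

So $S$ is the von Neumann entropy of $\rho_A$. It is also the logarithm of the Vendi score (Friedman and Dieng 2023), and Bach (2022) studies its population version.

The associated information quantities behave well at order one, as Skean et al. (2023) note. At other orders they need not. Take the four equally weighted points $(X,Y)=(0,0),(0,0),(0,1),(1,0)$, with the kernels $\mathbf 1\{x=x'\}$ and $\mathbf 1\{y=y'\}$. Then

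$$S_2(X)+S_2(Y)-S_2(X,Y)=2\log\tfrac85-\log\tfrac83=\log\tfrac{24}{25}<0 .$$

For $n=4$ and $k=3$ the low-rank entropy equals $S_\alpha$. Hence the subadditivity stated in Proposition 1(g) of Dong et al. (2023) fails in general.

Entropies that are not spectral have also been built from similarity matrices (Leinster and Cobbold 2012; Gallego-Posada et al. 2020). Miller (2026) refutes a concavity conjecture for one of them.

### Axiomatic Characterizations of Entropy

Aczél, Forte and Ng (1974) characterize the Shannon and Hartley entropies through additivity and subadditivity. Ochs (1975) treats the von Neumann entropy, assuming unitary invariance. We make no such assumption. For a function of the nonzero eigenvalues of $\rho_A$, agreement with Shannon's entropy on labels would already determine every value.

The closest work is the characterization of quantum relative entropy by Matsumoto (2010) and by Wilming, Gallego and Eisert (2017). We borrow from the latter the idea of using an inequality between a system and its parts to turn continuity in fixed dimension into an asymptotic statement. Their functionals depend only on density operators and are assumed monotone under all quantum channels. Neither hypothesis is available here.

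Our main external tool is the coding theorem of Devetak and Winter (2003). The Gaussian channel information in Section 5 is classical, and it has been used to study learned representations (Kolchinsky, Tracey and Wolpert 2019; Goldfeld et al. 2019). Our contribution in that section is the converse: every robust measure is comparable to it.

## 3 An Axiomatic Definition of Information Measures

A *label* is a function $Y$ on $\Omega$. We identify it with the kernel $\mathbf 1\{Y_\omega=Y_{\omega'}\}$. The constant label is the all-ones matrix $J$, and the label $\omega$ is the identity matrix $\mathrm{Id}$. A label $X$ *determines* $A$ if $A\circ X=X$, that is, if the feature vector of $A$ is a function of $X$.

Let $\mathcal K$ be the class of all kernels. Let $\mathcal D$ be the class of infinitely divisible kernels, which have nonnegative entries and all positive Hadamard powers PSD. Both classes contain the labels and are closed under Hadamard products and restriction.

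**Definition 1.** An *information measure* on $\mathcal K$, or on $\mathcal D$, assigns a real number $H(A)$ to each kernel of the class on each sample. Writing $H(A,B)=H(A\circ B)$, we require:

- **(a)** Renaming points, or splitting a point into identical copies of the same total weight, does not change $H$.
- **(b)** On each fixed sample, $H(A)$ is continuous in $A$.
- **(c)** For a label $Y$, $H(Y)$ is the Shannon entropy of $Y$.
- **(d)** $H(A,B)+H(B,C)\ge H(A,B,C)+H(B)$.

We write $H(A|B)=H(A,B)-H(B)$ and $I_H(A;B)=H(A)-H(A|B)$. Axiom (d) says that conditional mutual information is nonnegative. By (a), $H(A)$ depends only on the law of the feature vector. We may therefore enlarge a sample by any finite-valued random variable.

**Proposition 1.** *Every information measure has the following properties.*

1. $0\le H(A|B,C)\le H(A|B)\le H(A)\le\log|\Omega|$.
2. *If a label $X$ determines $A$, then $H(B|X,C)\le H(B|A,C)$.*
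3. *If $A$ and $B$ are determined by independent labels, then $H(A,B)=H(A)+H(B)$.*
4. *For independent labels $X_1,\dots,X_m$, we have $\sum_jI_H(A;X_j)\le H(A)$. If they jointly determine $A$, then also $H(A)\le\sum_jH(A|X_{-j})$, where $X_{-j}$ omits $X_j$.*
5. *For a label $Y$, we have $H(A|Y)=\sum_y\Pr(Y=y)\,H(A_y)$, where $A_y$ is the restriction of $A$ to $\{Y=y\}$ with the conditional weights.*

**Remark 1.** The entropy $S$ is an information measure on $\mathcal K$. The features of a Hadamard product are tensor products, so (d) is the strong subadditivity theorem of Lieb and Ruskai (1973). There are other measures. For each integer $r\ge1$, the map $A\mapsto S(A^{\circ r})$ is one, and so is any finite convex combination of these maps.

## 4 Information Measures on All Kernels

### Minimality and Uniqueness

**Theorem 1.** *Let $H$ be an information measure on $\mathcal K$. For all kernels $A,B$ on a common sample,*

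$$I_H(A;B)\ \ge\ I_S(A;B).$$

*In particular, taking $B=\mathrm{Id}$ gives $H(A)\ge S(A)$.*

**Theorem 2.** *An information measure $H$ on $\mathcal K$ equals $S$ if and only if $H(A)\le\log2$ for every kernel of rank at most two.*

**Remark 2.** Definition 1 does not mention eigenvalues, yet its smallest solution is the entropy of the spectrum. The proof perturbs the features of $m$ independent copies of the data so that, given a short hash, different label sequences become exactly orthogonal. The chain rule then reduces the estimate to kernels of the original size, where continuity absorbs the perturbation.

### Impossibility of Robustness

For $0<\varepsilon<1$, define the *noise kernel* on $n$ equally weighted points by

$$N_{n,\varepsilon}=(1-\varepsilon)J+\varepsilon\,\mathrm{Id}.$$

It is the Gaussian kernel of pure high-dimensional noise. Indeed, let $u=-\log(1-\varepsilon)$, and let $x_1,\dots,x_n\in\mathbb R^d$ have entries $\sqrt{u/d}$ times i.i.d. variables of mean zero and variance one. By the law of large numbers, the matrix $\exp(-\|x_i-x_j\|^2/2)$ tends to $N_{n,\varepsilon}$ as $d\to\infty$.

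We call $H$ **robust** if $\sup_nH(N_{n,\varepsilon})<\infty$ for at least one $\varepsilon$. This asks only that sufficiently weak noise not be credited with unbounded information.

**Corollary 1.** *Every information measure on $\mathcal K$ satisfies, for every kernel $B$ on $n$ equally weighted points,*

$$I_H(N_{n,\varepsilon};B)\ge\varepsilon\,S(B).$$

*Thus pure noise appears to carry at least a fraction $\varepsilon$ of the entropy of every label. Moreover $H(N_{n,\varepsilon})\ge\varepsilon\log n$, so $H$ is not robust.*

**Remark 3.** One case has a short direct proof. On the uniform sample $\mathbb Z_n^2$, let $B$ be the average of the kernels of the coordinate labels $X_1$ and $X_2$. Its Hadamard product with the label $X_1+X_2 \bmod n$ is $\mathrm{Id}$, so $H(B)\ge\log n$. Its restriction to any row or column is $N_{n,1/2}$. Parts 4 and 5 of Proposition 1 give $\log n\le2H(N_{n,1/2})$. The kernel $B$ used here is not infinitely divisible.

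Nonnegativity of *conditional* mutual information is essential, as the next example shows. Up to normalization, it is the semidefinite relaxation of the log-permanent studied by Anari et al. (2017).

**Proposition 2.** *Let $M(A)=\min_\sigma\mathbb E[-\log\langle\phi,\sigma\phi\rangle]$, where $\sigma$ ranges over PSD matrices of trace one. Then $M$ satisfies (a)–(c), is additive on independent samples, and obeys*

$$\max\{M(A),M(B)\}\le M(A,B)\le M(A)+M(B).$$

*Moreover $M(N_{n,\varepsilon})\le-\log(1-\varepsilon)$ for every $n$.*

## 5 Information Measures on Infinitely Divisible Kernels

For $X:\Omega\to\mathbb R^d$, let $\Gamma_X$ be the kernel $\exp(-\|X_\omega-X_{\omega'}\|^2/2)$. The members of $\mathcal D$ are exactly the kernels $\Gamma_X\circ Y$ with $Y$ a label (Schoenberg 1938; Horn 1969). We abbreviate $H[X]=H(\Gamma_X)$, and we write $\mathsf I$ for Shannon's mutual information between random variables.

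**Definition 2.** Let $Z$ be a standard Gaussian vector independent of $\omega\sim p$. The *Gaussian channel information* is

$$G(\Gamma_X\circ Y)=\mathsf I\big(\omega;\,(X_\omega+Z,\ Y_\omega)\big).$$

**Proposition 3.** *$G$ is a well-defined, robust information measure on $\mathcal D$.*

**Theorem 3.** *For an information measure $H$ on $\mathcal D$, the following are equivalent.*

1. *$H$ is robust.*
2. *There is $\kappa<\infty$ such that, for all samples, all $d$, and all $X,X':\Omega\to\mathbb R^d$,*
$$\big|\sqrt{H[X]}-\sqrt{H[X']}\big|\le\sqrt{\kappa\,\mathbb E\|X-X'\|^2}.$$
3. *There are constants $0<c_1\le c_2<\infty$, depending only on $H$, such that*
$$c_1G(A)\le H(A)\le c_2G(A)\qquad\text{for all }A\in\mathcal D.$$

**Remark 4.** Boundedness on one sequence of noise kernels thus forces stability under all perturbations, including adversarial ones. It also removes the spurious dependence of Corollary 1. To see this, draw the sample point from a uniformly random subset of a given size, and condition on that subset. This shows that $H(N_{n,\varepsilon})$ is nondecreasing in $n$, so it converges when $H$ is robust. By Proposition 1(5), $I_H(N_{n,\varepsilon};Y)\to0$ whenever the smallest class of $Y$ grows without bound.

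**Remark 5.** The usual Monte Carlo estimator makes $G$ fast. For $n$ equally weighted points in $\mathbb R^d$, $G[X]$ is the mean of

$$\ell=-\log\frac1n\sum_j\exp\Big(\langle X_j-X_i,Z\rangle-\tfrac12\|X_j-X_i\|^2\Big)$$

over uniform $i$ and Gaussian $Z$. Since $\ell\le\log n$ and $\mathbb Ee^{-\ell}=1$, we have $\mathbb E\ell^2\le\log^2n+2$. Additive error $\delta$ with probability $0.9$ therefore costs $O(nd\,\delta^{-2}\log^2n)$ operations.

## 6 Conclusion

On general kernels, Shannon's inequalities force every measure to report at least the matrix-based mutual information of order one. Its sensitivity to noise therefore cannot be removed by any change of formula that keeps the axioms. On infinitely divisible kernels it can be removed, and the result is the Gaussian channel information up to constant factors.

We have not described the individual measures within these bounds. In particular, we do not know whether every information measure on $\mathcal K$ is a mixture of the maps $A\mapsto S(A^{\circ r})$.

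## 7 Proof of Main Results

### Proof of Proposition 1

**For (1).** The two middle inequalities are (d), together with $H(J)=0$. Since $A\circ\mathrm{Id}=\mathrm{Id}$, we have $H(A|B)\ge H(A|B,\mathrm{Id})=0$ for all $A,B$. This also gives $H(A)\le H(A,\mathrm{Id})\le\log|\Omega|$.

**For (2).** We have $H(B|X,C)=H(B|X,A,C)\le H(B|A,C)$.

**For (3).** Let $X_1,X_2$ be the two labels. Using (2) twice gives $0\le I_H(A;B)\le I_H(X_1;X_2)=0$.

**For (4).** Let $X=(X_1,\dots,X_m)$. The chain rule gives

$$I_H(A;X)=\sum_j\big[H(X_j)-H(X_j|A,X_{<j})\big].$$

The $j$th term lies between $I_H(A;X_j)$ and $H(X_j)-H(X_j|A,X_{-j})$. The left side is at most $H(A)$. If $X$ determines $A$, the left side equals $H(A)$, and the upper bound on the $j$th term equals $H(A|X_{-j})$.

**For (5).** Let $Y$ take values in $\mathcal Y$ with probabilities $q_y$. Draw $\mathbf Y=(Y_1,\dots,Y_m)$ i.i.d. Independently, for each $y$, draw a list of $m$ independent points from the conditional law on $\{Y=y\}$. At step $j$, take the first unused point of list $Y_j$. The selected points are i.i.d. with law $p$.

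Let $n_y$ be the number of points used from list $y$, and put $m_y=\lfloor mq_y\rfloor$. Let $A'$ be the product of the copies of $A$ on the selected points. Let $B$ be the product of the copies on the first $m_y$ points of each list. By (3),

$$H(A',\mathbf Y)=mH(A,Y),\qquad H(B,\mathbf Y)=mH(Y)+\sum_ym_yH(A_y).$$

Let the label $E$ record all the counts $n_y$, together with the points of list $y$ at positions $i$ with $\min(n_y,m_y)<i\le\max(n_y,m_y)$. On two outcomes with the same $E$, the factors by which $A'$ and $B$ differ all equal one. Hence $A'\circ\mathbf Y\circ E=B\circ\mathbf Y\circ E$. By (1),

$$|H(A',\mathbf Y)-H(B,\mathbf Y)|\le H(E)\le|\mathcal Y|\log(m+1)+\log|\Omega|\sum_y\mathbb E|n_y-m_y|=O(\sqrt m).$$

Divide by $m$ and let $m\to\infty$. ∎

### Proof of Theorem 1

Let $A$ have features $\phi_\omega$, and let $Y$ be a label with values in $\mathcal Y$. Let $\mathbf X=(X_1,\dots,X_m)$ be i.i.d. points of $\Omega$, with labels $\mathbf Y=(Y_1,\dots,Y_m)$. For $x\in\Omega^m$, put $\phi_x=\phi_{x_1}\otimes\dots\otimes\phi_{x_m}$. We use the following coding theorem, applied to the states $\mathbb E[\phi\phi^\top|Y=y]$.

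**Lemma 1** (Devetak and Winter 2003, Theorem 1). *Let $R>S(Y|A)$ and $\delta>0$. For all large $m$ there are a map $w$ on $\mathcal Y^m$ with at most $e^{mR}$ values, and PSD matrices $\Lambda_{a,y}$ with $\sum_{y\in\mathcal Y^m}\Lambda_{a,y}=\mathrm{Id}$ for each value $a$ of $w$, such that*

$$\mathbb E\langle\phi_{\mathbf X},\Lambda_{w(\mathbf Y),\mathbf Y}\,\phi_{\mathbf X}\rangle\ge1-\delta .$$

Our vectors are real, so we may replace each $\Lambda_{a,y}$ by its real part.

**Lemma 2.** *For every kernel $A$ and label $Y$, we have $I_H(A;Y)\ge I_S(A;Y)$.*

*Proof.* Since $H(Y)=S(Y)$, it suffices to show $H(Y|A)\le R$ for every $R>S(Y|A)$. Take a code from Lemma 1. Let $(e_y)$ be the standard basis of $\mathbb R^{\mathcal Y^m}$, and fix one basis vector $e$.

For each $a$, the map $v\otimes e\mapsto\sum_y\Lambda_{a,y}^{1/2}v\otimes e_y$ is an isometry. Extend it to an orthogonal map $U_a$ of the whole tensor product. For $x\in\Omega^m$ with label sequence $y$, define the unit vector

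$$\psi_x=U_{w(y)}^\top(\phi_x\otimes e_y).$$

Let $C$ be the Gram matrix of the $\psi_x$, and put $W=w(\mathbf Y)$.

Points with equal $W$ and different $\mathbf Y$ have orthogonal vectors. Since $W$ is a function of $\mathbf Y$, this means $C\circ W=C\circ\mathbf Y$. By the chain rule and Proposition 1(2),

$$mR\ge H(W)\ge H(W|C)=H(\mathbf Y|C)\ge\sum_{j=1}^mH(Y_j|C,X_{-j}).\tag{1}$$

Next let $r_x=\|\psi_x-\phi_x\otimes e\|$. Since $0\preceq\Lambda_{a,y}\preceq\mathrm{Id}$,

$$\langle\psi_x,\phi_x\otimes e\rangle=\langle\phi_x,\Lambda_{w(y),y}^{1/2}\phi_x\rangle\ge\langle\phi_x,\Lambda_{w(y),y}\phi_x\rangle .$$

Therefore $\mathbb Er_{\mathbf X}^2\le2\delta$.

Fix $j$. Each set $\{X_{-j}=z\}$ is a copy of the original sample $(\Omega,p)$, and on it the vectors $\phi_x\otimes e$ have Gram matrix $A$. Let $C_z$ be the restriction of $C$ to this set. Its entries differ from those of $A$ by at most $2\max_{x:\,x_{-j}=z}r_x$. Hence

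$$\mathbb E_z\|C_z-A\|_{\max}\le\frac{2\sqrt{2\delta}}{\min_\omega p_\omega}.$$

The function $F(A')=H(Y|A')$ is bounded and continuous on the kernels of $(\Omega,p)$. By Proposition 1(5) and Markov's inequality,

$$H(Y_j|C,X_{-j})=\mathbb E_zF(C_z)\ge H(Y|A)-\eta(\delta),$$

where $\eta(\delta)\to0$ as $\delta\to0$, and $\eta$ does not depend on $m$ or $j$. Substituting in (1) gives $R\ge H(Y|A)-\eta(\delta)$. Let $\delta\to0$. ∎

To pass from labels to general kernels, we hide one matched pair among many unmatched ones. This is the construction behind the convex-split lemma (Anshu, Devabathini and Jain 2017) and contrastive estimation (van den Oord, Li and Vinyals 2018).

*Proof of Theorem 1.* Let $X_1,\dots,X_m$ be i.i.d. points, and let $T$ be independent and uniform on $\{1,\dots,m\}$. Let $C$ be the product of the kernel $A$ evaluated at $X_T$ and the $m$ kernels $B$ evaluated at $X_1,\dots,X_m$. Proposition 1 gives

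$$H(C)\le H(A)+mH(B),\qquad H(C|T)=H(A,B)+(m-1)H(B).$$

With Lemma 2, this yields

$$I_H(A;B)\ge I_H(C;T)\ge I_S(C;T).\tag{2}$$

Choose the feature spaces so that $\rho_A$ and $\rho_B$ are invertible, and put $\sigma=\rho_A\otimes\rho_B^{\otimes m}$. We have $\rho_C=\frac1m\sum_t\rho_t$, where $\rho_t$ is $\rho_{A\circ B}$ on the $A$ factor and the $t$th $B$ factor, and is $\rho_B$ on each other factor. The one-factor marginals of $\rho_C$ agree with those of $\sigma$. Hence

$$I_S(C;T)=I_S(A;B)-D,\qquad D=\operatorname{tr}\rho_C(\log\rho_C-\log\sigma).$$

Let $(\lambda_i,u_i)$ and $(\mu_k,v_k)$ be the eigenpairs of $\rho_C$ and $\sigma$. Jensen's inequality gives

$$D=\sum_{i,k}\lambda_i\langle u_i,v_k\rangle^2\log\frac{\lambda_i}{\mu_k}\le\log\operatorname{tr}(\rho_C^2\sigma^{-1}).$$

For $s\ne t$, tracing out the $B$ factors gives $\operatorname{tr}(\rho_s\rho_t\sigma^{-1})=\operatorname{tr}(\rho_A^2\rho_A^{-1})=1$. For $s=t$ the trace is $\gamma=\operatorname{tr}\big(\rho_{A\circ B}^2(\rho_A\otimes\rho_B)^{-1}\big)$, which does not depend on $m$. So $D\le\log(1+(\gamma-1)/m)$. Let $m\to\infty$ in (2). ∎

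### Proof of Theorem 2

**Lemma 3.** *If $H\le\log d$ on all kernels of rank at most $d$, then $H=S$ on those kernels.*

*Proof.* Let $A$ have features in $\mathbb R^d$. Let $U$ be an independent, uniformly random signed permutation matrix, and let $C$ be the kernel of $U\phi_\omega$. Then $\rho_C=\mathrm{Id}/d$, and $C$ restricts to $A$ for each value of $U$. By Theorem 1,

$$\log d-H(A)\ge I_H(C;U)\ge I_S(C;U)=\log d-S(A).$$

So $H(A)\le S(A)$, and Theorem 1 gives the reverse inequality. ∎

*Proof of Theorem 2.* The measure $S$ satisfies the condition. Conversely, assume the condition. By Lemma 3, $H=S$ on kernels of rank at most two. We claim that every $A$ with features in $\mathbb R^d$, $d\ge2$, satisfies

$$H(A)\le\log d+1.\tag{3}$$

Let $\Theta$ be a Haar orthogonal matrix, and let $r$ have the $\chi_d$ distribution, with $\Theta,r,\omega$ independent. Then $g=r\Theta\phi_\omega$ is a standard Gaussian vector. Let $Q:\mathbb R\to\mathbb R\setminus\{0\}$ be a measurable map with finitely many values, applied coordinatewise. Put $q=Q(g)$ and $\psi=q/\|q\|$, and let $C$ be the kernel of $\psi$.

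The labels $q_1,\dots,q_d$ are i.i.d. and determine $C$. Given $q_{-j}$, the vector $\psi$ lies in a fixed plane containing the $j$th coordinate axis. Each conditional kernel thus has rank at most two, so $H=S$ on it.

The entropy of a density matrix is at most the entropy of its diagonal. Write $h$ for the binary entropy, and note that $\mathbb E\psi_j^2=1/d$. Proposition 1(4) and the concavity of $h$ give

$$H(C)\le\sum_jS(C|q_{-j})\le\sum_j\mathbb E\,h\big(\mathbb E[\psi_j^2|q_{-j}]\big)\le d\,h(1/d)\le\log d+1 .$$

The label $U=(Q(r\Theta\phi_{\omega'}))_{\omega'\in\Omega}$ is finite-valued and independent of $\omega$. Given $U$, the kernel $C$ is the Gram matrix of the normalized vectors $Q(r\Theta\phi_\omega)$ on the sample $(\Omega,p)$. Along a sequence of maps $Q$ tending pointwise to the identity, this matrix tends to $A$ almost surely. By (b) and bounded convergence, $H(C|U)\to H(A)$. Since $H(C|U)\le H(C)$, claim (3) follows.

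Apply (3) to $A^{\otimes m}$. Additivity gives $mH(A)\le m\log d+1$ for all $m$, so $H(A)\le\log d$. This holds for every $d$, and Lemma 3 finishes the proof. ∎

### Proof of Corollary 1

The kernel $N_{n,\varepsilon}$ has features $\sqrt{1-\varepsilon}\,e_0+\sqrt\varepsilon\,e_i$. Let $B$ have features $b_i$. Measuring one factor of a bipartite state in a basis does not increase its quantum mutual information (Lindblad 1975). Measuring the noise factor in the basis $e_0,\dots,e_n$ produces the state

$$(1-\varepsilon)\,e_0e_0^\top\otimes\rho_B+\frac\varepsilon n\sum_ie_ie_i^\top\otimes b_ib_i^\top .$$

Its mutual information is $S(B)-(1-\varepsilon)S(B)$. Thus $I_S(N_{n,\varepsilon};B)\ge\varepsilon S(B)$, and Theorem 1 applies. For the last assertion, take $B=\mathrm{Id}$. ∎

### Proof of Proposition 2

At a minimizer $\sigma$, the numbers $t_\omega=\langle\phi_\omega,\sigma\phi_\omega\rangle$ are positive and satisfy the first-order condition $\mathbb E[\phi\phi^\top/t]\preceq\mathrm{Id}$. Conversely, if a positive function $t$ satisfies this condition, Jensen's inequality gives $\mathbb E\log(\langle\phi,\sigma\phi\rangle/t)\le0$ for every $\sigma$. In terms of the Gram matrix, this shows

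$$M(A)=\max\big\{\mathbb E[-\log t]:\ A\preceq\operatorname{diag}(t_\omega/p_\omega)\big\}.$$

Axioms (a) and (c) follow directly from the minimum. Tensor products of minimizers give subadditivity, and $\sigma=e_0e_0^\top$ gives the bound for noise.

A function $t$ that is feasible for $A$ is feasible for $A\circ B$ by the Schur product theorem, which gives monotonicity. Products of feasible functions give superadditivity on independent samples, and hence additivity. Finally, feasibility forces $t_\omega\ge p_\omega$. So if $\|A'-A\|\le\eta$ in operator norm, then $(1+\eta)t$ is feasible for $A'$. This proves (b). ∎

### Proof of Proposition 3

For $A=\Gamma_X\circ Y$, writing out the likelihood ratios gives

$$G(A)=-\sum_ip_i\,\mathbb E\log\sum_jp_jL_{ij},\qquad L_{ij}=A_{ij}e^{\langle X_j-X_i,Z\rangle}.$$

For $j,k$ in the class of $i$, the Gaussian exponents have covariance $\log\big(A_{jk}/(A_{ij}A_{ik})\big)$. So $G$ depends only on $A$ and the weights. Axioms (a) and (c) are immediate.

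Suppose $A\to A^*$ in $\mathcal D$, and fix $i$. The variables $L_{ij}$ with $A^*_{ij}>0$ converge jointly in law, by the covariance formula. The others tend to zero in probability, since $\mathbb EL_{ij}^{1/2}=A_{ij}^{1/4}$. The sum $\sum_jp_jL_{ij}$ is at least $p_i$ and has mean at most one, so its logarithm is uniformly integrable. This proves (b).

For (d), let $O_A,O_B,O_C$ be the three observations of Definition 2, with independent noises. The observation for a Hadamard product is the tuple of observations for its factors. They are independent given $\omega$, so

$$G(A|B)-G(A|B,C)=\mathsf I(\omega;O_A|O_B)-\mathsf I(\omega;O_A|O_B,O_C)=\mathsf I(O_A;O_C|O_B)\ge0 .$$

Lastly, the Gaussian capacity bound gives $G[X]\le\frac12\mathbb E\|X\|^2$. The kernel $N_{n,\varepsilon}$ is the Gaussian kernel of $n$ orthogonal vectors of squared length $u=-\log(1-\varepsilon)$. Hence $G(N_{n,\varepsilon})\le u/2$. ∎

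### Proof of Theorem 3

Statement 3 implies statement 1 by Proposition 3.

For the other implications, note that $t\mapsto H[\sqrt tX]$ is continuous, nondecreasing, and zero at $t=0$. Axiom (d), applied to Hadamard powers of $\Gamma_X$, makes it midpoint concave. It is therefore concave, and

$$H[\sqrt tX]\le\max(1,t)\,H[X].\tag{4}$$

**Statement 1 implies statement 2.** Let $b=\sup_nH(N_{n,\varepsilon})<\infty$, let $u=-\log(1-\varepsilon)$, and put $\kappa=b/u$.

First suppose that $X=(x_i)_{i\in\mathbb Z_n}$ has equal weights and $\|x_i\|^2=u$ for all $i$. On the uniform sample of pairs $(i,j)\in\mathbb Z_n\times\mathbb Z_n^m$, let $B$ be the Gaussian kernel of the vectors $x_i\otimes e_j$. Then $H[X]=H(B|j)\le H(B)$.

The labels $W_k=i+j_k$, for $1\le k\le m$, are independent. Given $W_k$, each $j$ occurs exactly once, so the conditional kernel is $N_{n^m,\varepsilon}$. By parts 4 and 5 of Proposition 1,

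$$m\,(H(B)-b)\le\sum_kI_H(B;W_k)\le H(B).$$

Thus $H[X]\le bm/(m-1)$ for all $m\ge2$, and so $H[X]\le b$. By (4), any equally weighted configuration of constant squared norm $t$ has $H[X]\le b+\kappa t$.

For general $X$, concatenate $m$ independent copies. Let $T$ be the empirical distribution of the $m$ sample points. It takes at most $(m+1)^{|\Omega|}$ values. Given $T$, the weights are equal and the norm is constant. Hence

$$mH[X]\le|\Omega|\log(m+1)+b+\kappa m\,\mathbb E\|X\|^2 .$$

Letting $m\to\infty$ gives $H[X]\le\kappa\,\mathbb E\|X\|^2$.

Now put $\Delta=X'-X$. For $\eta>0$ and all vectors $x,y$,

$$(1+\eta)\|x\|^2+(1+\eta^{-1})\|y\|^2=\|x+y\|^2+\|\eta^{1/2}x-\eta^{-1/2}y\|^2 .$$

So $\Gamma_{\sqrt{1+\eta}X}\circ\Gamma_{\sqrt{1+1/\eta}\,\Delta}$ is the Hadamard product of $\Gamma_{X'}$ and another Gaussian kernel. Proposition 1(1) and (4) give

$$H[X']\le(1+\eta)H[X]+(1+\eta^{-1})\,\kappa\,\mathbb E\|\Delta\|^2 .$$

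Take the infimum over $\eta$, and then exchange $X$ and $X'$. This proves statement 2.

**Statement 2 implies the upper bound in statement 3.** Taking $X'=\mathbb EX$ gives $H[X]\le\kappa\operatorname{Var}X$, where $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Let the label $P$ be a finite quantization of $X+Z$. By parts 2 and 5 of Proposition 1,

$$H[X]=I_H(\Gamma_X;P)+H(\Gamma_X|P)\le G[X]+\kappa\,\mathbb E\operatorname{Var}(X|P).$$

Put $\operatorname{mmse}(t)=\mathbb E\operatorname{Var}(X|\sqrt tX+Z)$. As the quantization is refined, $\mathbb E\operatorname{Var}(X|P)\to\operatorname{mmse}(1)$ by martingale convergence. The function $\operatorname{mmse}$ is nonincreasing, and $G[X]=\frac12\int_0^1\operatorname{mmse}(t)\,dt$ (Guo, Shamai and Verdú 2005). Therefore

$$H[X]\le(1+2\kappa)\,G[X].\tag{5}$$

**Statement 2 implies the lower bound in statement 3.** By (a) and statement 2, $\sqrt{H[X]}$ is a Lipschitz function of the law of $X$ in the Wasserstein distance $W_2$. Thus $H[\cdot]$ extends continuously to all laws with finite second moment. The extension is invariant under isometric embeddings. We need two lemmas about it.

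**Lemma 4.** *For square-integrable random vectors $V$ and $V'$,*

$$H[(V,V')]\ge H[V]+\mathbb E\,H[\operatorname{law}(V'|V)].\tag{6}$$

*If they are independent, then $H[(V,V')]=H[V]+H[V']$. If they also have the same dimension, then $H[V+V']\le H[V]+H[V']$.*

*Proof.* For finite-valued vectors, (6) follows from parts 2 and 5 of Proposition 1. The other two claims follow from part 3, and from parts 4 and 5, respectively. They pass to the limit when $V$ and $V'$ are quantized separately.

For (6), first keep $V'$ finite-valued. Take increasing quantizations of $V$ that converge in $L^2$ and generate its $\sigma$-field. The conditional probability vectors of $V'$ converge almost surely, so bounded convergence gives (6). Then remove the quantization of $V'$. Statement 2, applied to each conditional law, shows that the variables $\sqrt{H[\operatorname{law}(V'|V)]}$ converge in $L^2$. ∎

For a scalar standard Gaussian $Z$, put $f(v)=H[\sqrt vZ]$. This function is continuous, concave and nondecreasing, with $f(0)=0$.

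Conditioning on the absolute value of a symmetric quantization, and passing to the limit, gives

$$f(v)\ge\mathbb E\,H\big[\operatorname{Unif}\{\pm\sqrt v\,|Z|\}\big].$$

By (b) and (c), the right side tends to $\log2$ as $v\to\infty$. So we can fix $0<v\le1$ and $v'>v$ with $f(v')>f(v)$. Let $\beta>0$ be the slope of the chord between these points. Concavity gives

$$f(v+t)\ge f(v)+\beta t\qquad(0\le t\le v'-v).\tag{7}$$

**Lemma 5.** *Fix $L$. As $s\to0$, uniformly over scalar variables $V$ with $|V|\le L$ that are independent of $Z$,*

$$H[\sqrt sV+\sqrt vZ]\ge f(v)+\beta s\operatorname{Var}V-O(s^{3/2}).$$

*Proof.* We use a standard moment-matching estimate (compare Chen and Niles-Weed 2022). By translation invariance we may center $V$. Put $\tau^2=v+s\operatorname{Var}V$, $a=\sqrt sV/\tau$ and $\theta=\mathbb Ea^2$. Let $a'$ be an independent copy of $a$. Let $\mu$ be the law of $a+\sqrt{1-\theta}\,Z$, and let $\nu$ be the standard Gaussian law. A Gaussian integral gives

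$$1+\chi^2(\mu\|\nu)=\frac{\mathbb Ee^{\xi}}{\sqrt{1-\theta^2}},\qquad \xi=\frac{2aa'-\theta(a^2+a'^2)}{2(1-\theta^2)}.$$

Here $|\xi|=O(s)$, $\mathbb E\xi=-\theta^2+O(s^3)$ and $\mathbb E\xi^2=\theta^2+O(s^3)$. So $\mathbb Ee^\xi=1-\theta^2/2+O(s^3)$, and $\chi^2(\mu\|\nu)=O(s^3)$.

Talagrand's (1996) inequality states that $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)$. Since $\mathrm{KL}\le\chi^2$, we get $W_2(\mu,\nu)=O(s^{3/2})$. By statement 2, $H[\sqrt sV+\sqrt vZ]=f(\tau^2)+O(s^{3/2})$. Now apply (7). ∎

Let $X$ be finite-valued in $\mathbb R^d$, and put $s=1/m$. Define

$$O=\sqrt s\,(X,\dots,X)+\sqrt v\,Z\in\mathbb R^{md},$$

where the same $X$ is repeated $m$ times and $Z$ is standard Gaussian. Write its coordinates as $O_k=\sqrt sV_k+\sqrt vZ_k$. The first summand of $O$ is an isometric image of $X$, so Lemma 4 gives

$$H[O]\le H[X]+md\,f(v).$$

On the other hand, iterate (6) and apply Lemma 5 to each conditional law. This gives

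$$H[O]\ge md\,f(v)+\beta s\sum_k\mathbb E\operatorname{Var}(V_k|O_{<k})-o(1)$$

as $m\to\infty$, because $md\,s^{3/2}\to0$.

The chain rule and the Gaussian capacity bound give

$$\frac s{2v}\sum_k\mathbb E\operatorname{Var}(V_k|O_{<k})\ge\sum_k\mathsf I(X;O_k|O_{<k})=\mathsf I(X;O).$$

Summing the $m$ blocks of $O$ and multiplying by $\sqrt s$ yields $X$ plus Gaussian noise of variance $v\le1$ per coordinate. Hence $\mathsf I(X;O)\ge G[X]$. Combining these inequalities and letting $m\to\infty$, we obtain

$$H[X]\ge2\beta v\,G[X].\tag{8}$$

Finally, apply (5) and (8) on each class of a label $Y$, and use Proposition 1(5) for both $H$ and $G$. This proves statement 3 for every kernel $\Gamma_X\circ Y$, with $c_1=\min(1,2\beta v)$ and $c_2=1+2\kappa$. ∎
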